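\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sz}[1]{\lVert #1\rVert}
\newcommand{\jn}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Nested Test Plan for Quantitative Group Testing under All Increasing Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantitative group testing, $d$ defective items among $n$ are to be identified by noiseless tests that count the defectives in a chosen group. Wang, Zhao, and Chuah gave a closed-form nested test plan with the smallest worst-case number of tests. Its group sizes depend on $d$. We prove a stronger form of optimality for a rule that does not: split every unresolved group of $s$ items by testing $2^{\lfloor\log_2(2s/3)\rfloor}$ of them. For all $n$ and $d$ and a uniformly random defective set, this rule minimizes, among nested plans, the expectation of every nondecreasing convex function of the number of tests. It is therefore the best nested plan both in the worst case and on average, and it is strictly better on average than the earlier plan whenever $3\le d\le n/3$. The result extends to items of several types and, with one additional test, to unknown $d$ under any exchangeable prior. We also determine all first tests that are worst-case optimal within the nested class. Finally, for known $d\le n/2$, we show that the optimal nested worst case is attainable when a test reports only $0$, $1$, or ``at least $2$.''
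\end{abstract}

\begin{IEEEkeywords}
Group testing, adaptive test plan, nested test plan, increasing convex order, supermodularity, semi-quantitative group testing.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\subsection{Classic Group Testing}

Group testing, introduced by Dorfman~\cite{Dorfman}, locates the defective members of a population by examining many items at once. In the classic model, a test tells whether a group is free of defectives. The theory has two branches. Probabilistic group testing places a prior on the defective set and minimizes the mean number of tests~\cite{SG59}. Combinatorial group testing fixes the number of defectives and minimizes the number of tests in the worst case~\cite{DH}. The two criteria generally lead to different plans, and these plans have to be tuned to the prior or to the number of defectives.

\subsection{Quantitative Group Testing}

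A quantitative test returns the number of defectives in the tested group. A plan is \emph{nested} if no test straddles the boundary of an earlier one. Aigner and Schughart~\cite{AS85} determined the smallest worst-case number $N(n,d)$ of tests with which a nested plan finds $d$ defectives among $n$ items. Wang, Zhao, and Chuah~\cite{WZC} then found a plan attaining it. Their main theorem gives, in closed form, the smallest size $M(n,d)$ of an optimal first test.

This theorem controls only the most expensive defective sets. When a plan is run repeatedly, as in the traffic monitoring application of~\cite{WZC}, the mean and the tail of the number of tests matter as well. It is natural to ask which nested plan is best under these criteria, and how much must be given up in the worst case to use it.

\subsection{Main Results and Applications}

We show that nothing has to be given up. Let $\mu(s)$ be the power of two in the interval $(s/3,2s/3]$, and let $\pi^*$ be the plan that splits each unresolved group of $s$ items by testing $\mu(s)$ of them. Throughout the paper, tests are noiseless and optimality means optimality among nested plans.

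Theorem~\ref{thm:main} states that, for every $n$ and $d$ and a uniformly random defective set, $\pi^*$ minimizes the expectation of every nondecreasing convex function of the number of tests. Thus one plan, whose group sizes do not depend on $d$, minimizes the worst case, the mean, all higher moments, and the expected overrun of every test budget. The same holds when the items have any number of types and a test counts each type. For $2\le d\le n/3$, the first split of $\pi^*$ is the only one that minimizes the mean. The plan of~\cite{WZC} has a strictly larger mean whenever $3\le d\le n/3$, and for $n=2d$ a power of two the difference grows linearly in $n$ (Proposition~\ref{prop:gain}).

When $d$ is unknown, it is optimal to test the whole population and then run $\pi^*$, under every exchangeable prior (Theorem~\ref{thm:unknown}). This solves the probabilistic nested problem for all values of a common defect probability at once.

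We also sharpen the worst-case theorem of~\cite{WZC} in two ways. Theorem~\ref{thm:all} gives the exact worst-case value of every first test, and hence all the optimal ones. Theorem~\ref{thm:quantized} addresses the question, raised in~\cite{WZC}, of optimal nested plans under quantized outcomes. It shows that $N(n,d)$ remains attainable for all known $d\le n/2$ if and only if the quantizer distinguishes the counts $0$, $1$, and $2$.

For applications such as heavy hitter detection, $\pi^*$ has a further convenient feature: if the items are numbered from $0$, every tested group is specified by one binary prefix.

\subsection{Discussion of Related Work}

\subsubsection{Average-Case Plans and Huffman Trees}
The splitting rule $\mu$ is classical. It generates the complete binary tree, which is the Huffman tree for equal weights, and it is known in the analysis of mergesort as the balanced power-of-two rule~\cite{CHC}. Glassey and Karp~\cite{GK} proved that Huffman trees minimize the sum of any nondecreasing concave function of the weights of the internal nodes; see~\cite{CFS} for a recent treatment of the equal-weight case. Hwang, Pfeifer, and Enis~\cite{HPE} obtained a hierarchical procedure with the smallest mean for a related binomial model with quantitative responses. Karimi \emph{et al.}~\cite{KKHS} analyzed the mean of the best nested strategy for coins of total weight two when $n$ is a power of two.

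The mean number of tests is a sum over the nodes of a tree, so the minimality of the mean in Theorem~\ref{thm:main} can be derived from~\cite{GK}. Our contribution is the statement for nonlinear costs, which includes the worst case. Such a cost depends on the joint behavior of all the nodes. We handle it by showing that replacing two subtrees with their union and intersection never increases the cost. Uncrossing of this kind is a standard device in submodular optimization. Parker and Ram~\cite{PR} used submodularity on a different lattice of trees to study Huffman coding.

\subsubsection{Nested vs. Unrestricted Plans}
Plans that are not nested can use fewer tests. Bshouty's algorithm~\cite{B09} uses $O(d\log(n/d)/\log d)$ tests for $2\le d\le n/2$. For $d=2$, Florin, Ho, and Jiang~\cite{FHJ} showed that the unrestricted optimum is asymptotic to $c\log_2 n$ with $c\approx1.266$, and Karpelevitch~\cite{K26} determined the largest population that can be searched with each budget of up to ten tests. The present paper concerns exact optimality in the nested class and does not improve these bounds.

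\subsubsection{Quantized Outcomes}
Semi-quantitative and threshold group testing were introduced in~\cite{EM} and~\cite{Dam}. Adaptive algorithms for the outcomes $0$, $1$, and ``at least $2$'' are studied in~\cite{GH}. The plan in Theorem~\ref{thm:quantized} follows the pattern of tree protocols for collision resolution~\cite{Cap}. The point of that theorem is that such a plan meets $N(n,d)$ exactly.

\section{Problem Formulation}
\label{sec:formulation}

Each of $n$ items has a type in $\{0,\ldots,q-1\}$, where $q\ge2$. An assignment $x$ of types to items is a \emph{configuration}. The \emph{histogram} of a group lists its number of items of each type. A test selects a nonempty group and reveals its histogram. Except in Section~\ref{ssec:unknown}, the histogram $\bd=(d_0,\ldots,d_{q-1})$ of the population is known. We write $\cX(\bd)$ for the set of configurations with this histogram. Quantitative group testing is the case $q=2$, $\bd=(n-d,d)$, which we call the problem $(n,d)$.

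A test plan $\pi$ chooses each group as a function of the earlier outcomes. It must identify every $x\in\cX(\bd)$ after a finite number $N_\pi(x)$ of tests. We use the notion of nestedness in~\cite[Definition~1]{WZC}.

\begin{definition}\label{def:nested}
A plan is \emph{nested} if, on every run, each tested group is contained in or disjoint from each group tested before it.
\end{definition}

At any time, the items are partitioned into \emph{cells}: two items share a cell if no test so far has contained exactly one of them. Each test of a nested plan lies within one cell. Hence the histograms of all cells are known, and the configurations consistent with the outcomes are exactly those having these histograms. A set of items is \emph{pure} if its members all have the same type, and \emph{mixed} otherwise. The configuration is identified precisely when every cell is pure.

A \emph{cost function} is a nondecreasing convex function $\varphi:\{0,1,2,\ldots\}\to\mathbb{R}$. The performance of $\pi$ under $\varphi$ is
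\begin{equation}
J_\pi(\bd;\varphi)=\E\,\varphi(N_\pi(X)),\qquad X\text{ uniform on }\cX(\bd).
\end{equation}
We seek a nested plan that minimizes $J_\pi(\bd;\varphi)$ for all $\varphi$ simultaneously, that is, a plan whose number of tests is least in the increasing convex order. Such a plan is also optimal in the worst case. Indeed, for $\varphi(t)=\max\{t-b,0\}$ we have $J_\pi(\bd;\varphi)=0$ if and only if $\pi$ never uses more than $b$ tests.

\section{The Optimal Nested Test Plan}
\label{sec:optimal}

\subsection{The Worst-Case Benchmark}

Let $N(n,d)$ be the smallest worst-case number of tests of a nested plan for $(n,d)$. Clearly $N(n,0)=0$ and $N(n,d)=N(n,n-d)$. For $1\le d\le n/2$, the result of~\cite{AS85}, as expressed in~\cite[Lemma~1]{WZC}, is
\begin{equation}\label{eq:N}
N(n,d)=ld+\lceil n/2^l\rceil-1,\qquad l=\lceil\log_2(n/d)\rceil-1.
\end{equation}
By~\cite[Theorem~1]{WZC}, the smallest worst-case optimal first test has size
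\begin{equation}\label{eq:M}
M(n,d)=n-2^l\big(\lceil n/2^l\rceil-1\big)\in\{1,\ldots,2^l\},
\end{equation}
and $M(n,n-d)=M(n,d)$. We write $\pi^M$ for the plan of~\cite{WZC}, which applies this rule in every mixed cell.

\subsection{The Optimal Nested Test Plan for All Convex Costs}

For $s\ge2$, let
\begin{equation}
\mu(s)=2^{\lfloor\log_2(2s/3)\rfloor},
\end{equation}
the unique power of two in $(s/3,2s/3]$. The plan $\pi^*$ tests the first $\mu(s)$ items of each mixed cell of size $s$. It is given in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{The plan $\pi^*$, started on the whole population and its histogram}
\label{alg}
\begin{algorithmic}[1]
\Procedure{Split}{$S,\mathbf{e}$}\Comment{$\mathbf{e}$ is the histogram of $S$}
  \If{$\mathbf{e}$ has only one nonzero entry}
    \State assign that type to all items of $S$
  \Else
    \State $S_1\gets$ the first $\mu(|S|)$ items of $S$
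    \State $\mathbf{e}_1\gets$ the outcome of testing $S_1$
    \State \Call{Split}{$S_1,\mathbf{e}_1$}
    \State \Call{Split}{$S\setminus S_1,\mathbf{e}-\mathbf{e}_1$}
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
(a) For every number of types, every histogram $\bd$, every cost function $\varphi$, and every nested plan $\pi$,
\begin{equation}
J_{\pi^*}(\bd;\varphi)\le J_\pi(\bd;\varphi).
\end{equation}
In particular, for every problem $(n,d)$, the plan $\pi^*$ never uses more than $N(n,d)$ tests and has the smallest mean among nested plans.

(b) If $n\ge4$ and $2\le d\le\max\{2,n/3\}$, then every nested plan with the smallest mean for $(n,d)$ begins by testing $\mu(n)$ or $n-\mu(n)$ items.
\end{theorem}
\medskip

The proof is given in Section~\ref{sec:proof}. Testing a part of a cell is equivalent to testing the rest of the cell. Up to this equivalence, part (b) with $d=2$ shows that $\mu$ is the only rule depending on the cell size alone for which (a) holds.

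Table~\ref{tab} compares three plans for the problem $(6,2)$. Halving each mixed cell is suboptimal both in the worst case and on average, while $\pi^M$ is optimal only in the worst case.

\begin{table}[ht]
\centering
\caption{Number of defective sets that require $t$ tests in the problem $(6,2)$}
\label{tab}
\begin{tabular}{l|ccccc|c}
\hline
Plan & $t=1$ & $t=2$ & $t=3$ & $t=4$ & $t=5$ & Mean\\
\hline
Halving & 0 & 2 & 5 & 4 & 4 & $55/15$\\
$\pi^M$ & 1 & 0 & 2 & 12 & 0 & $55/15$\\
$\pi^*$ & 1 & 2 & 0 & 12 & 0 & $53/15$\\
\hline
\end{tabular}
\end{table}

Convexity cannot be dropped from the theorem. For $(4,1)$, the plan $\pi^*$ always uses two tests, whereas a plan that starts with a single item sometimes uses one. The latter is better for $\varphi(t)=\min\{t,2\}$.

\subsection{The Optimal Nested Test Plan with Unknown $d$}
\label{ssec:unknown}

A random configuration is \emph{exchangeable} if its law is invariant under permutations of the items. Independent and identically distributed types are an example.

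\begin{theorem}\label{thm:unknown}
Let $\pi$ be a nested plan that identifies every configuration in $\{0,\ldots,q-1\}^n$ without being given its histogram. For every exchangeable $X$ and every cost function $\varphi$,
\[
\E\,\varphi(N_\pi(X))\ge\E\,\varphi(1+N_{\pi^*}(X)).
\]
Equality is attained by testing the whole population and then running $\pi^*$.
\end{theorem}

\begin{IEEEproof}
We use the reduction from the proof of~\cite[Theorem~2]{WZC}. On each run, every item belongs to some tested group, since otherwise its type could be changed without affecting any outcome. Consider the first test after which all items have been covered. It contains a new item, so by nestedness it is the complement of the union of the earlier groups. That union is a disjoint union of tested groups, and its histogram is known.

If $\bd$ is given, the outcome of this test can therefore be computed. Skipping the test yields a nested plan for $\bd$ that uses $N_\pi(x)-1$ tests on every $x\in\cX(\bd)$. Given that its histogram is $\bd$, the configuration $X$ is uniform on $\cX(\bd)$. Apply Theorem~\ref{thm:main}(a) with the cost function $\varphi(1+\cdot)$ and average over $\bd$.
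\end{IEEEproof}

\subsection{All Worst-Case Optimal First Tests}

For the problem $(n,d)$, the best worst case of a nested plan whose first test has size $m$ is
\begin{equation}\label{eq:V}
V(m)=1+\max_e\{N(m,e)+N(n-m,d-e)\},
\end{equation}
where $e$ ranges over the possible outcomes~\cite[Section~II]{WZC}.

\begin{theorem}\label{thm:all}
Let $1\le d\le n/2$ and $1\le m\le n-1$, and let $l$ be as in~\eqref{eq:N}. Then
\begin{equation}\label{eq:Vformula}
V(m)=ld+\left\lceil\frac{m}{2^l}\right\rceil+\left\lceil\frac{n-m}{2^l}\right\rceil-1.
\end{equation}
Consequently, $V(m)=N(n,d)$ if $m$ is congruent modulo $2^l$ to one of $M(n,d),M(n,d)+1,\ldots,2^l$, and $V(m)=N(n,d)+1$ otherwise.
\end{theorem}
\medskip

Taking the smallest optimal $m$ recovers~\eqref{eq:M}. The proof, in Appendix~\ref{app:all}, uses only~\eqref{eq:N} and~\eqref{eq:V}. It rests on writing $N(n,d)$, for $d\le n/2$, as a minimum of functions that are affine in $d$.

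\subsection{The Gain in the Mean Number of Tests}

\begin{proposition}\label{prop:gain}
Let the defective set be uniform among the sets of size $d$. If $3\le d\le n/3$, the mean number of tests of $\pi^*$ is strictly smaller than that of $\pi^M$. If $n=2d\to\infty$ through powers of two, the mean of $\pi^*$ is at most $(23/32+o(1))n$, while that of $\pi^M$ is at least $(3/4-o(1))n$.
\end{proposition}

\begin{IEEEproof}
For $3\le d\le n/3$, we have $M(n,d)\le2^l<n/d\le n/3\le\min\{\mu(n),n-\mu(n)\}$, so Theorem~\ref{thm:main}(b) applies.

Now let $n=2d$ be a power of two. Repeated halving of the population produces $n-1$ blocks of size at least two, counting the population itself, and $\pi^*$ spends one test on each mixed block. There are $n/2$ blocks of size two, each pure with probability $1/2-o(1)$, and $n/4$ blocks of size four, each pure with probability $1/8-o(1)$. The mean is thus at most $(1-1/4-1/32+o(1))n$.

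By symmetry, we may let $\pi^M$ test an initial segment of each cell. The items not yet tested then form a suffix of the population. By Hoeffding's inequality for sampling without replacement~\cite{Hoe} and a union bound, with probability $1-o(1)$ every suffix of length $s\ge\sqrt n$ contains between $s/4$ and $3s/4$ defectives. For such a suffix $l\le1$, so by~\eqref{eq:M} the next group taken from it has size one or two, and it has size two only if $s$ is even. Hence each block of size two, apart from the last $O(\sqrt n)$ blocks, is either tested item by item or tested as a pair. In both cases it costs at least one test, and at least two if it is mixed. It is mixed with probability at least $1/2$, which gives the lower bound.
\end{IEEEproof}

\section{Properties of Splitting Trees and Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We first compare plans that follow a fixed splitting tree. Plans whose splits depend on the outcomes are treated in Step~3 of the proof.

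\subsection{Splitting Trees}

A \emph{tree} is a finite, possibly empty, set $T$ of binary words that is closed under taking prefixes. Its elements are the \emph{internal nodes}. Its \emph{leaves} are the words outside $T$ whose proper prefixes all lie in $T$. The number of leaves is $\sz T=|T|+1$; in particular, the empty tree has one leaf. The subtree at a word $w$ is $T_w=\{v:wv\in T\}$. We write $\jn AB$ for the tree whose root has the subtrees $A$ and $B$. A \emph{flip} interchanges the two subtrees of an internal node. The union and the intersection of two trees are trees, and
\begin{equation}\label{eq:modular}
\sz{A\cup B}+\sz{A\cap B}=\sz A+\sz B.
\end{equation}
A \emph{forest} is a finite list of trees. For forests with the same number of trees, inclusion, union, and intersection are taken componentwise.

Let $x$ assign types to the leaves of a forest $F$. Call an internal node mixed if the set of leaves below it is mixed, and let $C_F(x)$ be the number of mixed internal nodes. Define
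\[
H_1=\emptyset,\qquad H_s=\jn{H_{\mu(s)}}{H_{s-\mu(s)}}\quad(s\ge2).
\]
The plan $\pi^*$ performs one test at each mixed node of $H_n$, so $N_{\pi^*}(x)=C_{H_n}(x)$.

For a histogram $\bd$ whose total is the number of leaves of $F$, put
\[
\Phi_{\bd}(F;\varphi)=\sum_{x\in\cX(\bd)}\varphi(C_F(x)).
\]
For forests with equally many leaves, write $F'\preceq F$ if $\Phi_{\bd}(F';\varphi)\le\Phi_{\bd}(F;\varphi)$ for all $\bd$ and all cost functions $\varphi$. This relation is transitive. It is not affected by flips or by reordering the trees of a forest.

\begin{lemma}\label{lem:sub}
If $F'\preceq F$, then $(F',E)\preceq(F,E)$ for every forest $E$. If $(A',B')\preceq(A,B)$, then $\jn{A'}{B'}\preceq\jn AB$. Consequently, replacing a subtree $T_w$ of a tree $T$ by a tree $A\preceq T_w$ produces a tree $T'\preceq T$.
\end{lemma}

\begin{IEEEproof}
Fixing the types on the leaves of $E$ fixes the histogram of the other leaves and adds a constant to the argument of $\varphi$. Likewise, the root of $\jn AB$ adds a constant, $0$ or $1$, that depends only on $\bd$. A shifted cost function is a cost function, which proves the first two claims. The third follows by applying them at each ancestor of $w$ in turn.
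\end{IEEEproof}

\subsection{Properties of Splitting Trees}

Fix a histogram $\bd$, a type $i$, and a nonnegative nondecreasing function $g$ on the nonnegative integers. For a forest $F$ with \emph{any} number of leaves, define
\begin{equation}\label{eq:G}
G_i(F)=\sum_x g(C_F(x)),
\end{equation}
where $x$ ranges over the assignments to the leaves of $F$ in which each type $j\ne i$ occurs exactly $d_j$ times. The remaining leaves have type $i$, and an empty sum is zero. These sums arise when all items outside $F$ have type $i$.

\emph{Properties:}
\begin{itemize}
\item[{[P1]}] $G_i$ is monotone and supermodular. That is, for forests $F,F'$ with the same number of trees, $F\subseteq F'$ implies $G_i(F)\le G_i(F')$, and in general
\[
G_i(F)+G_i(F')\le G_i(F\cup F')+G_i(F\cap F').
\]
\item[{[P2]}] For all trees $A$ and $B$,
\[
(A\cup B,\,A\cap B)\preceq(A,B).
\]
\item[{[P3]}] For all trees $A$, $B$, and $W$,
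\[
(A\cup B,\,\jn W{A\cap B})\preceq(A,\,\jn WB).
\]
\end{itemize}

Property [P1] is proved by a counting argument. It does not require $g$ to be convex, and this allows us to apply it to the increments of $\varphi$. Property [P2] follows from [P1] by induction, and [P3] follows from the other two. The proofs are in Appendix~\ref{app:properties}.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: Two exchanges.} Write $U=A\cup B$ and $I=A\cap B$. We allow the following replacements of a subtree, after any number of flips:
\begin{align}
\jn AB&\longrightarrow\jn UI, &&\text{if } A\not\subseteq B\text{ and }B\not\subseteq A;\tag{E1}\\
\jn A{\jn WB}&\longrightarrow\jn U{\jn WI}, &&\text{if } B\not\subseteq A.\tag{E2}
\end{align}
By [P2], [P3], and Lemma~\ref{lem:sub}, each exchange turns a tree $T$ with $n$ leaves into a tree $T'\preceq T$.

For a convex nonincreasing function $f$ on $\{1,\ldots,n\}$, let $\Psi_f(T)=\sum_{w\in T}f(\sz{T_w})$. We compare $\Psi_f(U)+\Psi_f(I)$ with $\Psi_f(A)+\Psi_f(B)$ word by word. If $w$ lies in exactly one of $A$ and $B$, it contributes the same amount to both sums. If $w\in A\cap B$, then $U_w=A_w\cup B_w$ and $I_w=A_w\cap B_w$, so~\eqref{eq:modular} and convexity give
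\[
f(\sz{U_w})+f(\sz{I_w})\ge f(\sz{A_w})+f(\sz{B_w}).
\]
In (E1), both $A$ and $B$ are nonempty, so the empty word lies in $A\cap B$. In (E2), the only further term that changes is that of the root of $\jn WB$. Hence
\begin{equation}\label{eq:gain}
\Psi_f(T')-\Psi_f(T)\ge
\begin{cases}
f(\sz U)+f(\sz I)-f(\sz A)-f(\sz B)&\text{for (E1)},\\
f(\sz W+\sz I)-f(\sz W+\sz B)&\text{for (E2)}.
\end{cases}
\end{equation}
Both bounds are nonnegative. For $f(s)=1/s$ they are positive, because $\sz I<\min\{\sz A,\sz B\}$ in (E1) and $\sz I<\sz B$ in (E2). Flips preserve $\Psi_f$, and there are finitely many trees with $n$ leaves. So every sequence of exchanges terminates.

\emph{Step 2: The terminal tree.} Let $h^-(A)$ and $h^+(A)$ denote the smallest and largest depth of a leaf of $A$. Consider a tree $\jn AD$ with $s$ leaves and $\sz A\le\sz D$.

Suppose that $h^+(A)>h^-(D)$. Flip so that a deepest leaf of $A$ and a shallowest leaf of $D$ are all-zero words. The latter word is then an internal node of $A$, so $A\not\subseteq D$. Since $\sz A\le\sz D$, we also have $D\not\subseteq A$. Thus (E1) applies at the root.

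Suppose that $h^+(D)>h^-(A)+1$. Write $D=\jn WB$, after a flip if needed, where $B$ is either subtree of the root of $D$ with $h^+(B)=h^+(D)-1$. Then $h^+(B)>h^-(A)$, and flipping as above gives $B\not\subseteq A$. Thus (E2) applies at the root.

If neither inequality holds, then with $h=h^-(A)$,
\begin{equation}\label{eq:chain}
h\le h^+(A)\le h^-(D)\le h^+(D)\le h+1.
\end{equation}
If $h^-(D)=h+1$, then $\sz D=2^{h+1}$ and $3\cdot2^h\le s\le4\cdot2^h$, so $\sz D=\mu(s)$. If $h^-(D)=h$, then $\sz A=2^h$ and $2\cdot2^h\le s<3\cdot2^h$, so $\sz A=\mu(s)$.

A tree with $n$ leaves that admits no exchange therefore splits according to $\mu$ at every node, and it equals $H_n$ up to flips. Together with Step~1, this proves
\begin{equation}\label{eq:best}
H_n\preceq T\quad\text{for every tree $T$ with $n$ leaves}.
\end{equation}
Since a terminal tree exists, it also shows that $H_n$ admits no exchange. Hence~\eqref{eq:chain} holds at the root of $H_n$ for every $n\ge2$. In particular, the larger subtree of the root of $H_n$ contains a deepest leaf.

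\emph{Step 3: Arbitrary nested plans.} Let $\pi$ be a nested plan, let $X$ be uniform on $\cX(\bd)$, and put $\tau=N_\pi(X)$. For $0\le t\le\tau$, define
\[
Y_t=t+\sum_S C_{H_{|S|}}(X|_S),
\]
where $S$ ranges over the cells after $t$ tests, and the items of each cell are placed on the leaves in their natural order. For $t>\tau$, put $Y_t=Y_\tau$. Then $Y_0=N_{\pi^*}(X)$. Also $Y_\tau=\tau$, because the final cells are pure.

Condition on the outcomes of the first $t$ tests, and suppose that the plan has not stopped. The restrictions $X|_S$ are independent, and each is uniform given its histogram. If the next test is a whole cell or lies in a pure cell, then $Y_{t+1}=Y_t+1$. Otherwise it splits a mixed cell $S$ of size $s$ into parts of sizes $m$ and $s-m$. In that case, $Y_{t+1}$ is obtained from $Y_t$ by replacing the term $C_{H_s}(X|_S)$ with $C_T(X')$, where $T=\jn{H_m}{H_{s-m}}$ and $X'$ is a fixed rearrangement of $X|_S$. The mixed root of $T$ accounts for the new test. Condition also on the types outside $S$, and apply~\eqref{eq:best} with a shift of $\varphi$. Averaging over all cases, we obtain
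\begin{equation}\label{eq:mono}
\E\,\varphi(Y_t)\le\E\,\varphi(Y_{t+1})\qquad(t\ge0).
\end{equation}
As $\cX(\bd)$ is finite, $\tau$ is bounded. Hence $\E\,\varphi(Y_0)\le\E\,\varphi(\tau)$, which is part (a).

\emph{Step 4: Uniqueness.} Let $(n,d)$ be as in part (b), and let $\pi$ begin with a test of size $m\notin\{\mu(n),n-\mu(n)\}$. By~\eqref{eq:mono}, it suffices to prove that $\E Y_1>\E Y_0$. This is clear if $m=n$. Otherwise $\E Y_1=\E\,C_T(X)$ with $T=\jn{H_m}{H_{n-m}}$.

A set of $s\ge1$ items is pure in exactly $f_1(s)+f_2(s)$ configurations, where $f_1(s)=\binom{n-s}{d}$ and $f_2(s)=\binom{n-s}{n-d}$. Both functions are convex and nonincreasing on $\{1,\ldots,n\}$. For every tree $T$ with $n$ leaves,
\begin{equation}\label{eq:mean}
\E\,C_T(X)=n-1-\frac{\Psi_{f_1}(T)+\Psi_{f_2}(T)}{\binom nd}.
\end{equation}

By Step~2, an exchange applies at the root of $\jn{H_m}{H_{n-m}}$. If it is (E2), the last remark of Step~2 lets us choose $\sz B\ge\sz W$. For either exchange we then have $\sz U\ge\max\{2,n/3\}\ge d$. The exchange does not decrease $\Psi_{f_2}$. By~\eqref{eq:gain}, it increases $\Psi_{f_1}$ by at least
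\[
\binom{\sz U}{d}-\binom{\sz A}{d}-\binom{\sz B}{d}+\binom{\sz I}{d}\quad\text{for (E1)},\qquad
\binom{\sz U}{d}-\binom{\sz A}{d}\quad\text{for (E2)}.
\]
The second quantity is positive since $\sz U>\sz A$. By inclusion and exclusion, the first counts the $d$-subsets of a set of size $\sz U$ that meet each of two disjoint nonempty subsets, of sizes $\sz U-\sz A$ and $\sz U-\sz B$. It is positive since $2\le d\le\sz U$. By~\eqref{eq:mean} and~\eqref{eq:best}, the new tree $T'$ satisfies
\[
\E Y_1=\E\,C_T(X)>\E\,C_{T'}(X)\ge\E\,C_{H_n}(X)=\E Y_0.
\]
This proves part (b).\hfill$\blacksquare$

\section{Comparison between Quantitative and Semi-Quantitative Group Testing}
\label{sec:quantized}

Let $Q$ be a nondecreasing function on the nonnegative integers, and suppose that testing a group with $e$ defectives reveals only $Q(e)$. For known $d$, let $N_Q(n,d)$ be the smallest worst-case number of tests of a plan satisfying Definition~\ref{def:nested}. We set $N_Q(n,d)=\infty$ if no such plan identifies the defectives. For Boolean outcomes, this class is narrower than that of Sobel and Groll~\cite{SG59}, whose procedures may pool the leftover items of a positive group with other items.

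\begin{theorem}\label{thm:quantized}
(a) If $Q(0)<Q(1)<Q(2)$, then $N_Q(n,d)=N(n,d)$ for all $1\le d\le n/2$.

(b) If $Q(0)=Q(1)$, then $N_Q(n,d)=\infty$ for all $1\le d\le n-1$.

(c) If $Q(0)<Q(1)=Q(2)$, then $N_Q(6,2)>N(6,2)$.
\end{theorem}

\begin{IEEEproof}
(a) Exact counts determine quantized counts, so $N_Q(n,d)\ge N(n,d)$. For the reverse inequality, consider a group for which it is known whether its number $e$ of defectives is $0$, $1$, or at least $2$. Resolve it as follows. Stop if $e=0$ or if the group is a single item. Otherwise divide it into halves, as evenly as possible. If $e=1$, test one half, which determines the counts of both. If $e\ge2$, test both halves. Then resolve each half in the same way. The first division costs $\min\{e,2\}\le e$ tests. By induction on $j$, a group of at most $2^j$ items is resolved with at most $je$ tests.

With $l$ as in~\eqref{eq:N}, partition the population into $\lceil n/2^l\rceil$ blocks of size at most $2^l$. Test and resolve every block except the last. The count of the last block is now known from $d$, so it can be resolved without an initial test. This plan is nested and uses at most $\lceil n/2^l\rceil-1+ld=N(n,d)$ tests.

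(b) An adversary maintains a mixed cell $S$, together with fixed types outside $S$, such that every placement of the remaining defectives in $S$ agrees with all answers given. Initially $S$ is the population. A test equal to or disjoint from $S$ has a determined answer. If a test splits $S$ and $|S|\ge3$, one part has at least two items. The adversary chooses a placement in which this part is mixed, fixes the types in the other part, and continues with the mixed part. If a test splits $S$ and $|S|=2$, then this test and all later tests that meet $S$ consist of a single item. Their answer is $Q(0)=Q(1)$ under both placements. So at least two configurations always remain.

(c) With $d=2$, each test has at most two outcomes. If the first group is a single item, the outcome $Q(0)$ leaves $10$ defective sets. If it has at least two items, the outcome $Q(1)$ leaves at least $\binom62-\binom42=9$. Three further tests distinguish at most $8$ sets. Thus $N_Q(6,2)\ge5$, whereas $N(6,2)=4$.
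\end{IEEEproof}
\medskip

For known $d\le n/2$, the ability to count beyond two therefore does not improve the worst case of nested plans. Part (b) shows that threshold testing with a single threshold of at least two admits no nested plan in the sense of Definition~\ref{def:nested}.

\section{Application to Heavy Hitter Detection}
\label{sec:application}

In the application developed in~\cite{WZC}, the items are network flows, the defectives are the flows of high volume, and a test measures an aggregate of flows with one counter. Aggregates given by an address prefix are the easiest to configure. We assume here that the flows have the addresses $0,\ldots,n-1$ and that the number of heavy hitters in an aggregate is read without error.

Every group tested by $\pi^*$ is then given by one prefix. To see this, we check that each cell $\{a,\ldots,a+s-1\}$ with $s\ge2$ has $a$ divisible by $\mu(s)$. This holds initially, as $a=0$. The two parts of the cell start at $a$ and $a+\mu(s)$, and $\mu(s')$ divides $\mu(s)$ whenever $2\le s'\le s$, so the property is inherited. The tested group $\{a,\ldots,a+\mu(s)-1\}$ thus consists of the addresses that agree with $a$ except in the last $\log_2\mu(s)$ bits.

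The plan can also be run in parallel. There are at most $d$ mixed cells at any time, and by~\eqref{eq:chain} the leaves of $H_n$ lie on at most two adjacent levels. With $d$ known and $d$ counters available, $\pi^*$ therefore finishes within $\lceil\log_2n\rceil$ rounds.

Finally, suppose that $d$ is unknown and that each flow is a heavy hitter independently with probability $p\in(0,1)$. By Theorem~\ref{thm:unknown}, the smallest mean number of tests of a nested plan is
\[
1+\sum_{w\in H_n}\big(1-p^{s_w}-(1-p)^{s_w}\big),
\]
where $s_w$ is the number of leaves below $w$. This value is attained without knowledge of $p$.

\section{Conclusion}

For noiseless quantitative group testing with exchangeable items, one splitting rule is optimal among nested plans under every nondecreasing convex cost. The combinatorial and probabilistic nested problems thus have a common solution. We also found the worst-case value of every first test, and an optimal nested plan for known $d\le n/2$ under every quantizer that distinguishes $0$, $1$, and $2$. We have not determined $N_Q(n,d)$ when $Q(0)<Q(1)=Q(2)$. Items with unequal defect probabilities are also outside the reach of our argument, which relies on exchangeability.

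\appendices

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

For $s\ge1$ and $j\ge0$, put
\[
b_j(s)=\lceil s/2^j\rceil,\qquad a_j(s)=\lfloor b_j(s)/2\rfloor,\qquad L_j(s,e)=je+b_j(s)-1.
\]

\begin{lemma}\label{lem:affine}
For $0\le e\le s$ and $j\ge0$, we have $N(s,e)\le L_j(s,e)$. Equality holds if $j\ge1$ and $a_j(s)\le e\le a_{j-1}(s)$.
\end{lemma}

\begin{IEEEproof}
Since $b_{j+1}(s)=\lceil b_j(s)/2\rceil$, we have $L_{j+1}(s,e)-L_j(s,e)=e-a_j(s)$, which is nondecreasing in $j$. So $j$ minimizes $L_j(s,e)$ whenever $a_j(s)\le e\le a_{j-1}(s)$, with the convention $a_{-1}(s)=\infty$.

Let $1\le e\le s/2$ and $k=\lceil\log_2(s/e)\rceil-1$. Then $e2^k<s\le e2^{k+1}$, so $b_k(s)\le2e$ and, if $k\ge1$, $b_{k-1}(s)>2e$. Thus $k$ is a minimizer, and~\eqref{eq:N} gives $N(s,e)=\min_jL_j(s,e)$. This identity also holds for $e=0$. For $e>s/2$, we have $N(s,e)=N(s,s-e)\le L_j(s,s-e)\le L_j(s,e)$. Finally, the stated condition for equality implies that $e\le a_0(s)\le s/2$ and that $j$ is a minimizer.
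\end{IEEEproof}
\medskip

Put $m'=n-m$ and $\epsilon=b_l(m)+b_l(m')-b_l(n)\in\{0,1\}$. Formula~\eqref{eq:Vformula} says that $V(m)=N(n,d)+\epsilon$. Lemma~\ref{lem:affine} with $j=l$ gives, for every outcome $e$,
\begin{equation}\label{eq:upper}
1+N(m,e)+N(m',d-e)\le ld+b_l(m)+b_l(m')-1=N(n,d)+\epsilon.
\end{equation}
Since $V(m)\ge N(n,d)$, this settles the case $\epsilon=0$.

Let $\epsilon=1$, which forces $l\ge1$. We have $d+1\le b_l(n)\le2d$, and $a_{l-1}(s)\ge b_l(s)-1$ for all $s$. Therefore
\[
a_l(m)+a_l(m')\le\left\lfloor\frac{b_l(n)+1}{2}\right\rfloor\le d\le b_l(n)-1\le a_{l-1}(m)+a_{l-1}(m').
\]
So there is an integer $e$ with $a_l(m)\le e\le a_{l-1}(m)$ and $a_l(m')\le d-e\le a_{l-1}(m')$. It is a possible outcome, and by Lemma~\ref{lem:affine} it gives equality in~\eqref{eq:upper}. This proves~\eqref{eq:Vformula}.

For the last claim, let $\rho(s)=s-2^l(b_l(s)-1)$ be the residue of $s$ modulo $2^l$ in $\{1,\ldots,2^l\}$. Then
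\[
\rho(m)+\rho(m')=\rho(n)+2^l(1-\epsilon).
\]
If $\epsilon=0$, this gives $\rho(m)\ge\rho(n)$. If $\epsilon=1$, it gives $\rho(m)<\rho(n)$. Since $\rho(n)$ is the right side of~\eqref{eq:M}, the proof is complete.\hfill$\blacksquare$

\section{Proof of the Properties of Splitting Trees}
\label{app:properties}

\subsection{Proof of [P1]}

For a leaf $u$ of a forest $F$, let $F+u$ be the forest in which $u$ has become an internal node with two leaves. Given an assignment to the leaves of $F$ or of $F+u$, its \emph{content at $u$} is the multiset of types other than $i$ on the leaves at or below $u$.

Fix the types of all other leaves and the content $K$ at $u$, in such a way that each type $j\ne i$ occurs $d_j$ times in total. Let $\gamma$ and $\gamma'$ be the contributions of the corresponding assignments to $G_i(F)$ and $G_i(F+u)$. We claim that
\begin{equation}\label{eq:double}
\gamma'=\gamma\quad\text{if }K=\emptyset,\qquad\qquad \gamma'\ge2\gamma\ge0\quad\text{if }K\ne\emptyset.
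\end{equation}
If $K=\emptyset$, each forest has one such assignment, and the two have the same mixed nodes. If $K=\{j\}$, then $F$ has one assignment and $F+u$ has two, with the types $(i,j)$ and $(j,i)$ below $u$. Every node that is mixed in $F$ is mixed in both of these. As $g$ is nondecreasing, $\gamma'\ge2\gamma$. If $|K|=2$, then $\gamma=0\le\gamma'$. This proves~\eqref{eq:double}. Summing over all choices gives $G_i(F)\le G_i(F+u)$, and monotonicity follows by adding one node at a time.

Next let $u$ and $v$ be distinct leaves of $F$. Fix the types of all other leaves and the contents at $u$ and at $v$. Let $\gamma_0,\gamma_u,\gamma_v,\gamma_{uv}$ be the resulting contributions to $G_i$ for the forests $F$, $F+u$, $F+v$, and $F+u+v$. We apply~\eqref{eq:double} at one of the two leaves and sum over the assignments at or below the other.

If the content at $u$ is empty, then $\gamma_u=\gamma_0$ and $\gamma_{uv}=\gamma_v$. The case of an empty content at $v$ is symmetric. If both contents are nonempty, then $\gamma_{uv}\ge2\gamma_u$ and $\gamma_{uv}\ge2\gamma_v$. In every case $\gamma_u+\gamma_v\le\gamma_{uv}+\gamma_0$. Hence
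\begin{equation}\label{eq:local}
G_i(F+u)+G_i(F+v)\le G_i(F+u+v)+G_i(F).
\end{equation}

Now take arbitrary $F$ and $F'$. List the nodes of $F\setminus F'$ as $u_1,\ldots,u_r$ and those of $F'\setminus F$ as $v_1,\ldots,v_s$, each in order of nondecreasing depth. Let
\[
F_{a,b}=(F\cap F')+u_1+\cdots+u_a+v_1+\cdots+v_b.
\]
For $0\le a<r$ and $0\le b<s$, the nodes $u_{a+1}$ and $v_{b+1}$ are distinct leaves of $F_{a,b}$. Summing~\eqref{eq:local} over these pairs $(a,b)$ and cancelling gives
\[
G_i(F_{r,0})+G_i(F_{0,s})\le G_i(F_{r,s})+G_i(F_{0,0}),
\]
which is the required inequality.\hfill$\blacksquare$

\subsection{Proof of [P2]}

We use induction on $\sz A+\sz B$. Put $U=A\cup B$ and $I=A\cap B$. If one of $A$ and $B$ contains the other, there is nothing to prove; this covers the initial case. Otherwise all four trees are nonempty, and
\begin{equation}\label{eq:strict}
\sz I<\min\{\sz A,\sz B\}.
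\end{equation}
For a nonempty tree $T$, let $T^\circ=(T_0,T_1)$ be the forest left by deleting its root. Then $U^\circ=A^\circ\cup B^\circ$ and $I^\circ=A^\circ\cap B^\circ$. The induction hypothesis for $(A_0,B_0)$ and $(A_1,B_1)$, together with Lemma~\ref{lem:sub}, gives
\begin{equation}\label{eq:ind}
(U^\circ,I^\circ)\preceq(A^\circ,B^\circ).
\end{equation}

Fix $\bd$ and $\varphi$. We may assume that at least two types occur, since otherwise no node is mixed. Put
\[
\psi(c)=\varphi(c+2),\qquad g(c)=\varphi(c+2)-\varphi(c+1),\qquad R=\{i:d_i>\sz I\}.
\]
The function $g$ is nonnegative and nondecreasing, and we use it in~\eqref{eq:G}.

Consider $x\in\cX(\bd)$ on the forest $(A,B)$. Let $c$ be the number of mixed nodes of $(A^\circ,B^\circ)$, and let $\kappa\in\{0,1,2\}$ be the number of the trees $A,B$ whose leaf set is pure. By convexity,
\[
\varphi(C_{(A,B)}(x))=\varphi(c+2-\kappa)\ge\psi(c)-\kappa g(c).
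\]
By~\eqref{eq:strict}, the type of a pure $A$ or $B$ belongs to $R$. The configurations in which $B$ is pure of type $i$ correspond exactly to the assignments in the sum $G_i(A^\circ)$, and for them $c$ is the number of mixed nodes of $A^\circ$. The same holds with $A$ and $B$ interchanged. Summing over $x$, we get
\begin{equation}\label{eq:old}
\Phi_{\bd}((A,B);\varphi)\ge\Phi_{\bd}((A^\circ,B^\circ);\psi)-\sum_{i\in R}\big[G_i(A^\circ)+G_i(B^\circ)\big].
\end{equation}

Now consider $x\in\cX(\bd)$ on the forest $(U,I)$. Let $c$ be the number of mixed nodes of $(U^\circ,I^\circ)$, and let $\nu$ be the number of the trees $U,I$ that are pure \emph{with a type in $R$}. If both trees are pure, their types differ. The type of $I$ then occurs exactly $\sz I$ times and is not in $R$. Hence $\nu\le1$, and since $\varphi$ is nondecreasing,
\[
\varphi(C_{(U,I)}(x))\le\varphi(c+2-\nu)=\psi(c)-\nu g(c).
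\]
Summing over $x$ as before, we get
\begin{equation}\label{eq:new}
\Phi_{\bd}((U,I);\varphi)\le\Phi_{\bd}((U^\circ,I^\circ);\psi)-\sum_{i\in R}\big[G_i(U^\circ)+G_i(I^\circ)\big].
\end{equation}
By~\eqref{eq:ind} and the supermodularity in [P1], the right side of~\eqref{eq:new} is at most the right side of~\eqref{eq:old}.\hfill$\blacksquare$

\subsection{Proof of [P3]}

Fix $\bd$ and $\varphi$, and now put $\psi(c)=\varphi(c+1)$ and $g(c)=\varphi(c+1)-\varphi(c)$. Suppose that the forest $(A,W,B)$ has $c$ mixed nodes under $x$. The cost of $x$ on $(A,\jn WB)$ is $\psi(c)$ if the root of $\jn WB$ is mixed, and $\psi(c)-g(c)$ otherwise. In the latter case, all leaves outside $A$ have a common type $i$, and all $c$ mixed nodes lie in $A$. Therefore
\[
\Phi_{\bd}((A,\jn WB);\varphi)=\Phi_{\bd}((A,W,B);\psi)-\sum_{i=0}^{q-1}G_i(A).
\]
Replace $A$ by $A\cup B$ and $B$ by $A\cap B$ in this identity. By [P2] and Lemma~\ref{lem:sub}, the first term on the right does not increase. By the monotonicity in [P1], the subtracted sum does not decrease.\hfill$\blacksquare$

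\begin{thebibliography}{99}

\bibitem{Dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{SG59}
M.~Sobel and P.~A. Groll, ``Group testing to eliminate efficiently all defectives in a binomial sample,'' \emph{Bell Syst. Tech. J.}, vol.~38, no.~5, pp.~1179--1252, 1959.

\bibitem{DH}
D.-Z. Du and F.~K. Hwang, \emph{Combinatorial Group Testing and Its Applications}, 2nd~ed. World Scientific, 2000.

\bibitem{AS85}
M.~Aigner and M.~Schughart, ``Determining defectives in a linear order,'' \emph{J. Statist. Plann. Inference}, vol.~12, pp.~359--368, 1985.

\bibitem{WZC}
C.~Wang, Q.~Zhao, and C.-N. Chuah, ``Optimal nested test plan for combinatorial quantitative group testing,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018; arXiv:1407.2283.

\bibitem{CHC}
W.-M. Chen, H.-K. Hwang, and G.-H. Chen, ``The cost distribution of queue-mergesort, optimal mergesorts, and power-of-2 rules,'' \emph{J. Algorithms}, vol.~30, pp.~423--448, 1999.

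\bibitem{GK}
C.~R. Glassey and R.~M. Karp, ``On the optimality of Huffman trees,'' \emph{SIAM J. Appl. Math.}, vol.~31, pp.~368--378, 1976.

\bibitem{CFS}
S.~Cleary, M.~Fischer, and K.~St.~John, ``The GFB tree and tree imbalance indices,'' arXiv:2502.12854, 2025.

\bibitem{HPE}
F.~K. Hwang, C.~G. Pfeifer, and P.~Enis, ``An optimal hierarchical procedure for a modified binomial group-testing problem,'' \emph{J. Amer. Statist. Assoc.}, vol.~76, pp.~947--949, 1981.

\bibitem{KKHS}
E.~Karimi, F.~Kazemi, A.~Heidarzadeh, and A.~Sprintson, ``A simple and efficient strategy for the coin weighing problem with a spring scale,'' arXiv:1805.02977, 2018.

\bibitem{PR}
D.~S. Parker and P.~Ram, ``The construction of Huffman codes is a submodular (`convex') optimization problem over a lattice of binary trees,'' \emph{SIAM J. Comput.}, vol.~28, no.~5, pp.~1875--1905, 1999.

\bibitem{B09}
N.~H. Bshouty, ``Optimal algorithms for the coin weighing problem with a spring scale,'' in \emph{Proc. COLT}, 2009.

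\bibitem{FHJ}
S.~H. Florin, M.~H. Ho, and Z.~Jiang, ``On the binary adder channel with complete feedback, with an application to quantitative group testing,'' arXiv:2101.09898, 2021.

\bibitem{K26}
F.~Karpelevitch, ``Certified exact bounds for adaptive quantitative group testing with two defectives,'' arXiv:2609.38489, 2026.

\bibitem{EM}
A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4614--4636, 2014.

\bibitem{Dam}
P.~Damaschke, ``Threshold group testing,'' in \emph{General Theory of Information Transfer and Combinatorics}. Springer, 2006, pp.~707--718.

\bibitem{GH}
M.~T. Goodrich and D.~S. Hirschberg, ``Improved adaptive group testing algorithms with applications to multiple access channels and dead sensor diagnosis,'' arXiv:0905.1906, 2009.

\bibitem{Cap}
J.~I. Capetanakis, ``Tree algorithms for packet broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~505--515, 1979.

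\bibitem{Hoe}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
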